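\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\bigskip}
\newcommand{\items}{\mathcal{M}}
\newcommand{\MES}{\widehat{MES}}

\title{Share-Based Fairness for Arbitrary Risk Attitudes\\ over Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lotteries over allocations of indivisible goods to agents who have additive valuations and arbitrary entitlements, and who each argue for a different feasible ex-ante share. If the agents are risk neutral, Babaioff and Feige showed that each can be given a $1/\gamma\simeq 0.591$ fraction of the share of her choice, where $\gamma\simeq 1.691$ arises from the Sylvester sequence. What can be promised if the agents differ also in their attitude to risk? We let each agent maximize the expectation of an arbitrary non-decreasing function of her value, normalized to be zero at zero.

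Our main result is that the best possible fraction is exactly $1/(1+\gamma)\simeq 0.372$. We also find the best fraction for every number of agents, and for every vector of entitlements in which one agent holds a majority. For equal entitlements, the best fraction that holds for all numbers of agents is $1/2$. Our lotteries can be computed in polynomial time if every agent supplies an optimal partition of the goods. Without this help, and unless P$=$NP, the best fraction that polynomial time algorithms can guarantee for arbitrary entitlements is a strictly smaller constant, approximately $0.351$, which we also determine exactly.
\end{abstract}

\section{Introduction}

In this paper we extend the theory of ex-ante share domination to agents who are not risk neutral. When indivisible goods are divided by lottery, two agents may agree on the value of every item and still rank the lotteries very differently. Consider heirs dividing an estate. One needs a modest amount to live on, and wants it with certainty. Another wants to keep the family business running, which requires most of the estate, and so prefers a small chance of a large bundle to any small bundle. A guarantee on expected value need not be of use to either of them.

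\subsection{Background}

A set $\items$ of $m$ goods is to be divided among $n\ge 2$ agents. Agent $i$ has a non-negative additive valuation $v_i$ and an entitlement $b_i>0$, with $\sum_i b_i=1$. Her \emph{risk attitude} is a non-decreasing function $u_i:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ with $u_i(0)=0$, and she evaluates a random bundle $A_i$ by its expected utility $E[u_i(v_i(A_i))]$. The function $u_i$ may be concave, convex, a threshold, or none of these. In particular, the set function $u_i\circ v_i$ need not be subadditive.

An \emph{ex-ante share} $s$ specifies the expected utility $s(v,u,b)$ that is owed to an agent with valuation $v$, risk attitude $u$ and entitlement $b$. It is \emph{feasible} if every instance has a lottery that pays all agents what they are owed. It is \emph{$\rho$-dominating} if it is everywhere at least $\rho$ times every feasible share. A share with both properties settles disputes over the meaning of fairness: whichever feasible share an agent advocates, she receives a $\rho$ fraction of it.

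Babaioff and Feige introduced domination for equal entitlements~\cite{BF22}, and then for arbitrary entitlements~\cite{BF24}. In the latter paper they identified the benchmark that one needs to approximate. Let $k_i=\lfloor 1/b_i\rfloor$ and $\hat b_i=1/k_i$. The benchmark $\MES$ is the expected utility that agent $i$ obtains by partitioning $\items$ optimally into $k_i$ bundles and receiving one of them at random. Define
\[
a_1=1,\qquad a_{t+1}=a_t(a_t+1),\qquad \gamma_n=\sum_{t=1}^n\frac1{a_t},\qquad \gamma=1+\frac12+\frac16+\frac1{42}+\cdots\simeq1.69103 .
\]
For $n$ risk-neutral agents, the best possible fraction of $\MES$ is $1/\gamma_n$~\cite{BF24}. It is attained by handing all the goods to one random agent. For a risk-averse agent, that lottery may be worth only an $O(b_i)$ fraction of her $\MES$. This leads to our question.

\begin{quote}
\emph{If agents disagree both on the notion of fairness and on the attitude to risk, can each still be given a constant fraction of her favorite feasible share? If so, which constant?}
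\end{quote}

\subsection{Our Results}

Our main theorem answers the question for every number of agents.

\begin{theorem}\label{thm:main}
Consider $n\ge2$ agents with additive valuations over goods, arbitrary risk attitudes and arbitrary entitlements. There is a lottery that gives every agent at least a $\frac1{1+\gamma_{n-1}}$ fraction of her $\MES$, and hence of every feasible ex-ante share. For every $n\ge 2$ there is an instance, and a choice of a feasible share for each agent, in which no lottery gives all agents a larger fraction.

Consequently, a feasible $\rho$-dominating ex-ante share exists in this setting if and only if $\rho\le\frac1{1+\gamma}\simeq0.3716$.
\end{theorem}

For $n=2,3,4,5$ the fractions are $\frac12,\frac25,\frac38,\frac{42}{113}$. Compared with risk neutrality, the last term $1/a_n$ of the sum $\gamma_n$ is replaced by $1$.

The lottery does not need to know the functions $u_i$. It needs only one partition from each agent, and it protects the whole distribution of her value.

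\begin{theorem}\label{thm:dist}
Consider $n\ge2$ agents with additive valuations over goods and arbitrary entitlements. Suppose that each agent $i$ names a partition $B_{i,1},\ldots,B_{i,k_i}$ of $\items$. Then one can compute in polynomial time a lottery such that for every agent $i$ and every $z>0$,
\[
\Pr[v_i(A_i)\ge z]\ \ge\ \frac1{1+\gamma_{n-1}}\cdot\frac{|\{j: v_i(B_{i,j})\ge z\}|}{k_i}.
\]
\end{theorem}

Next, we fix the vector $\mathbf b$ of entitlements. Throughout the paper,
\[
\beta=\sum_i\hat b_i\qquad\text{and}\qquad \mu=\min_i\hat b_i .
\]
Let $\rho(\mathbf b)$ be the largest fraction of $\MES$ that can be given to all agents in every instance with entitlements $\mathbf b$, additive valuations over goods and arbitrary risk attitudes.

\begin{theorem}\label{thm:fixed}
For every vector $\mathbf b$ of $n\ge2$ entitlements,
\[
\frac1{2\beta}\ \le\ \rho(\mathbf b)\ \le\ \frac1{1+\beta-\mu}.
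\]
If some entitlement exceeds $\frac12$, the upper bound holds with equality.
\end{theorem}

For equal entitlements the two bounds are $\frac12$ and $\frac n{2n-1}$, so $\frac12$ is the best fraction that holds for all $n$. If no entitlement exceeds $\delta<1$, then $\beta\le\frac1{1-\delta}$ and the fraction is at least $\frac{1-\delta}2$.

Finally, suppose that the agents report only $v_i$ and $u_i$. Optimal partitions are hard to find, and this has a precise price. Let
\[
\lambda=1+\frac13+\frac1{12}+\frac1{156}+\cdots\simeq1.42312,
\]
where from $3$ onwards each denominator $a$ is followed by $a(a+1)$.

\begin{theorem}\label{thm:poly}
Consider additive valuations over goods, arbitrary entitlements, and risk attitudes that can be evaluated in polynomial time. There is a polynomial time algorithm that outputs a lottery giving every agent at least a $\frac1{2\lambda}\simeq0.3513$ fraction of her $\MES$. The fraction is also at least $\frac1{2\beta}$, and it is at least $\rho(\mathbf b)$ if some entitlement exceeds $\frac12$.

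Unless P$=$NP, no polynomial time algorithm guarantees a constant fraction larger than $\frac1{2\lambda}$ on all instances. This holds even if all agents have the same valuation and the same risk attitude.
\end{theorem}

The hardness comes from the weakly NP-hard problem PARTITION, so it relies on values being written in binary.

\subsection{Overview of Our Techniques}

\paragraph{From partitions to chains.}
The bundles named by different agents may all intersect each other, so we first replace them by structured ones. Sort the items of an agent by value. We show that the values of her bundles can be matched by a \emph{chain} of intervals in this order, in which consecutive intervals share one endpoint. If we select disjoint intervals from the chains of different agents, a picking sequence delivers their values.

\paragraph{Rounding the chains.}
Two intervals can conflict in three ways: they overlap in more than a point, they meet at an endpoint, or they have the same owner. The standard rounding for interval selection pays for each kind of conflict separately, and gives a fraction of about $\frac13$ for equal entitlements. Our main technical result (Theorem~\ref{thm:round}) pays for the first kind, but only for the \emph{larger} of the other two. We view endpoints and owners as the two sides of a bipartite graph, and run a local ratio argument in which the charges are increments of a maximum weight matching. A matching need not consist of disjoint intervals. Nevertheless, Shapley's theorem on complements in the assignment problem lets us recover disjoint intervals of no smaller weight.

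\paragraph{Reaching the tight constant.}
Rounding is optimal when there is a majority agent. Otherwise, for $n\ge4$ it can fall short only if some entitlement lies in $(\frac13,\frac12]$, and we then mix in some cut and choose. This is the one step that needs actual partitions rather than chains, and it accounts for the gap between Theorems~\ref{thm:main} and~\ref{thm:poly}.

\subsection{Related Work}

Apart from~\cite{BF24}, the work closest to ours is that of Feige and Tennenholtz~\cite{FT14}, in which the benchmark originates. They allow arbitrary utility functions, for a single homogeneous divisible good and equal entitlements, and obtain the tight fraction $\frac n{2n-1}$ by a mechanism with dominant strategies. Our goods are heterogeneous and indivisible, and our entitlements are arbitrary, but we make no claims about incentives. For equal entitlements, our impossibility is just the indivisible counterpart of theirs.

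For subadditive and XOS valuations, Feige and Grinberg~\cite{FG25} obtain fractions of $\frac12$ and $1-\frac1e$ of a version of the benchmark in which entitlements are not rounded. See~\cite{Fei26} for combinations of such guarantees with ex-post ones. These results apply to concave risk attitudes, but not to general ones. Ezra and Garbuz~\cite{EG26} show that when all entitlements are small, each additive agent can get her anyprice share with probability close to one. This is stronger than our guarantee for that particular threshold, but does not address agents who prefer a smaller chance of a larger value. We are not aware of an earlier constant guarantee for arbitrary risk attitudes over heterogeneous indivisible goods, even for equal entitlements.

Our proofs build on several known ideas. Passing from items to positions in a sorted order is due to Bouveret and Lema\^{\i}tre~\cite{BL16}. Choosing disjoint intervals with distinct owners is the job interval selection problem, for which factor~2 algorithms are known through LP rounding~\cite{BGNS01} and through local ratio~\cite{BBFNS01,BD00}. Local ratio was combined with matroid intersection, in a different way, in~\cite{GJS21}. The constants $\gamma$ and $\lambda$ are familiar from bin packing~\cite{BC81}.

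\section{Model and Preliminaries}

\subsection{Ex-ante Shares}

An \emph{allocation} is a partition $(A_1,\ldots,A_n)$ of $\items$, and a \emph{lottery} is a distribution over allocations. Parts of a partition may be empty. In computational statements, numbers are rationals written in binary, a partition is given by its non-empty parts, and a lottery is output as a list of allocations with their probabilities.

As in~\cite{BF24}, a share must be non-decreasing in the entitlement. For $k=\lfloor1/b\rfloor$, let
\[
\MES(v,u,b)=\max_{(B_1,\ldots,B_k)}\ \frac1k\sum_{j=1}^k u(v(B_j)),
\]
where the maximum is over partitions of $\items$. This is a share, because merging the worst bundle into another one does not decrease the average.

\begin{proposition}[\cite{BF24}]\label{prop:mes}
Every feasible ex-ante share $s$ satisfies $s\le\MES$.
\end{proposition}

\begin{proof}
Take $k$ agents with parameters $(v,u,b)$, and one more agent if $kb<1$. In every allocation, the utilities of the $k$ agents sum to at most $k\cdot\MES(v,u,b)$. By feasibility, some lottery gives this sum an expectation of at least $k\cdot s(v,u,b)$.
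\end{proof}

\subsection{Lists and Plans}

It is convenient to work with lotteries whose weights are not normalized. Every agent $i$ will have a \emph{list} $\theta_{i,1},\ldots,\theta_{i,\ell_i}$ of non-negative values, with $0\le \ell_i\le k_i$. We call it a \emph{partition list} if it consists of the positive values among the bundles of a $k_i$-partition of $\items$, in non-increasing order.

\begin{definition}
A \emph{plan} is a finite collection of allocations with non-negative weights. Its \emph{cost} is the sum of the weights. A plan \emph{covers agent $i$ at rate $x_i$} if for every $z>0$, the allocations with $v_i(A_i)\ge z$ have total weight at least $x_i\cdot|\{j:\theta_{i,j}\ge z\}|$.
\end{definition}

When plans are combined, their costs add up, and so do their rates. Giving $\items$ to agent $i$ with weight~1 covers her at rate $\hat b_i$, as no list that we use has an entry above $v_i(\items)$.

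\begin{observation}\label{obs:plan}
A plan of cost at most $\tau$ that covers every agent $i$ at rate $\hat b_i$ yields a lottery in which, for all $i$ and all $z>0$,
\[
\Pr[v_i(A_i)\ge z]\ge\frac{|\{j:\theta_{i,j}\ge z\}|}{\tau k_i}
\qquad\text{and}\qquad
E[u_i(v_i(A_i))]\ge\frac1{\tau k_i}\sum_j u_i(\theta_{i,j}).
\]
\end{observation}

\begin{proof}
Divide the weights by $\tau$, and put the remaining probability on any allocation. This gives the first inequality. Let $0=z_0<z_1<\cdots<z_r$ include all values of $v_i$ and all entries of the list. Multiply the first inequality for $z=z_t$ by $u_i(z_t)-u_i(z_{t-1})\ge0$. Summing over $t$ gives the second.
\end{proof}

\subsection{Sums of Rounded Entitlements}

Since $\frac1{k_i+1}<b_i\le\frac1{k_i}$, we have
\begin{equation}\label{eq:basic}
\sum_i\frac1{k_i+1}<1\le\beta .
\end{equation}
We shall repeatedly use the fact that $\frac1k\le\frac{r+1}r\cdot\frac1{k+1}$ whenever $k\ge r$.

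For an integer $a\ge1$, let $\Gamma_0(a)=0$ and $\Gamma_r(a)=\frac1a+\Gamma_{r-1}(a(a+1))$. Then $\gamma_r=\Gamma_r(1)$ and $\lambda=1+\lim_r\Gamma_r(3)$. The case $a=1$ of the next lemma appears in~\cite{BF24}, and the argument is essentially theirs.

\begin{lemma}\label{lem:sylv}
If positive integers $k_1,\ldots,k_r$ satisfy $\sum_i\frac1{k_i+1}<\frac1a$, then $\sum_i\frac1{k_i}\le\Gamma_r(a)$.
\end{lemma}

\begin{proof}
Every $k_i$ is at least $a$, which settles the case $r\le1$. Let $r\ge2$. If some $k_i$ equals $a$, the other integers satisfy the hypothesis with $a(a+1)$ in place of $a$, and we use induction. Otherwise, $\sum_i\frac1{k_i}<\frac{a+2}{a+1}\cdot\frac1a=\Gamma_2(a)\le\Gamma_r(a)$.
\end{proof}

\begin{corollary}\label{cor:sums}
Always $\beta<\gamma$ and $\beta-\mu\le\gamma_{n-1}$. If no entitlement exceeds $\frac12$, then $\beta\le\lambda$.
\end{corollary}

\begin{proof}
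For the first two bounds, apply Lemma~\ref{lem:sylv} with $a=1$ to all agents, and to all agents except one with $\hat b_i=\mu$. For the third, every $k_i$ is at least~2, and by~\eqref{eq:basic} at most two of them equal~2. If two do, the lemma with $a=3$ gives $\beta\le1+\Gamma_{n-2}(3)\le\lambda$. If one does, $\beta<\frac12+\frac43\cdot\frac23=\frac{25}{18}<\lambda$. If none does, $\beta<\frac43$.
\end{proof}

\section{Chains and the Rounding Theorem}

\subsection{From Partitions to Chains}

We call $1,\ldots,m+1$ \emph{positions}. For an additive valuation $v$, let $v^{(t)}$ be the value of its $t$-th most valuable item, and let $v^{(m+1)}=0$. Write $[p,t]=\{p,\ldots,t\}$ and $v[p,t]=v^{(p)}+\cdots+v^{(t)}$.

\begin{definition}
A \emph{chain} of length $\ell\ge0$ is a sequence of positions $1=d_0<d_1<\cdots<d_\ell$. Its \emph{links} are the intervals $[d_{j-1},d_j]$ for $1\le j\le\ell$. A list $\theta_1,\ldots,\theta_\ell$ is a \emph{chain list} for $v$ if some chain of length $\ell$ satisfies $v[d_{j-1},d_j]\ge\theta_j$ for all $j$.
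\end{definition}

\begin{lemma}\label{lem:chain}
Every partition list is a chain list, and a suitable chain can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $B_1,\ldots,B_\ell$ be the bundles of positive value, with values $\theta_1\ge\cdots\ge\theta_\ell$. Write $R(t)=v[t,m+1]$ and $\Theta_j=\theta_j+\cdots+\theta_\ell$, with $\Theta_{\ell+1}=0$. We construct the chain while maintaining
\[
R(d_{j-1})\ge\Theta_j .
\]
For $j=1$, both sides equal $v(\items)$.

Suppose that the inequality holds for some $j\le\ell$, and let $p=d_{j-1}$. Since $R(p)\ge\theta_j>0$, we have $p\le m$, and there is a position $t>p$ with $v[p,t]\ge\theta_j$. Let $d_j$ be the first such position.

If $v^{(p)}\le\theta_j$, then $v[p,d_j-1]\le\theta_j$, either because $d_j=p+1$ or by the minimality of $d_j$. Hence $R(d_j)\ge\Theta_j-\theta_j=\Theta_{j+1}$.

If $v^{(p)}>\theta_j$, then $d_j=p+1$. Each of the $p$ best items is worth more than each of the bundles $B_j,\ldots,B_\ell$, and so belongs to none of them. Hence $R(d_j)\ge\Theta_j\ge\Theta_{j+1}$.
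\end{proof}

\subsection{Schedules}

Let $N$ be a non-empty set of agents, each holding a chain. We regard the links of different agents as different objects, and write $o(J)$ for the owner of link $J$. A \emph{schedule} is a set of pairwise disjoint links with distinct owners.

Every schedule yields an allocation in which the owner $i$ of a scheduled link $[p,t]$ gets value at least $v_i[p,t]$. Indeed, scan the positions $r=1,\ldots,m$. Whenever $r$ lies in a scheduled link, let its owner $i$ pick her best remaining item. At most $r-1$ items are gone, so she gains at least $v_i^{(r)}$. Leftover items are allocated arbitrarily.

\begin{theorem}\label{thm:round}
Suppose that each agent $i\in N$ has a chain of length $\ell_i$ and a rate $x_i\ge0$. Let
\[
X=\sum_{i\in N}x_i\qquad\text{and}\qquad \tau=X+\max\Big\{X,\ \max_{i\in N}(\ell_i-1)x_i\Big\}.
\]
Then there are non-negative weights on schedules, summing to at most $\tau$, such that every link $J$ belongs to schedules of total weight at least $x_{o(J)}$. For rational rates, such weights can be computed in polynomial time.
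\end{theorem}

We prove the theorem in Section~\ref{sec:roundproof}, and use it in the following form.

\begin{corollary}\label{cor:round}
Suppose that the agents of $N$ have chain lists and rates $0\le x_i\le\hat b_i$, with sum $X$. They can be covered at these rates by a plan of cost at most $X+\max\{X,\,1-\min_{i\in N}x_i\}$. In particular, if all agents have chain lists, they can be covered at rates $\hat b_i$ with cost at most $2\beta$.
\end{corollary}

\begin{proof}
Replace each schedule in Theorem~\ref{thm:round} by its allocation. No schedule contains two links of one agent, so the weights contributed by her different links add up, and she is covered at rate $x_i$. The cost bound follows from $(\ell_i-1)x_i\le(k_i-1)x_i\le1-x_i$. The last statement uses $\beta\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:roundproof}

Assume that $X>0$, as otherwise there is nothing to prove. Minimizing the total weight is a linear program. Its dual maximizes $\sum_Jx_{o(J)}w_J$ over link weights $w\ge0$ that satisfy $w(S)\le1$ for every schedule $S$. Hence it suffices to find, for every $w\ge0$, a schedule $S$ with
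\begin{equation}\label{eq:goal}
\tau\cdot w(S)\ \ge\ \sum_Jx_{o(J)}w_J .
\end{equation}

Fix $w$. Form a bipartite graph with the agents of $N$ on one side and the positions on the other. A link $[p,t]$ of agent $i$ is the edge between $i$ and its right endpoint $t$. We give each edge $J$ a \emph{reduced weight} $w'_J$, which may be negative. For $K\subseteq N$ and $0\le t\le m+1$, let $F(t,K)$ be the largest reduced weight of a matching, possibly empty, between $K$ and the positions $1,\ldots,t$. Write $K-i$ for $K\setminus\{i\}$. For a link $J=[p,t]$ of agent $i$, define
\begin{equation}\label{eq:reduced}
w'_J=w_J-\big(F(t-1,N-i)-F(p-1,N-i)\big).
\end{equation}
The definition is not circular, because its right hand side involves only reduced weights of links that end before $t$. Note that $F(0,K)=0$ for all $K$.

The following claim is Shapley's theorem that opposite sides of an assignment problem are complements~\cite{Sha62}. We include its short proof.

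\begin{claim}\label{cl:shapley}
If $K\subseteq K'$ and $r\le t$, then $F(t,K)-F(r,K)\le F(t,K')-F(r,K')$.
\end{claim}

\begin{proof}
Let the matchings $P$ and $Q$ attain $F(t,K)$ and $F(r,K')$. Call the positions $r+1,\ldots,t$ \emph{late}, and the agents of $K'\setminus K$ \emph{extra}. Late positions are not touched by $Q$, and extra agents are not touched by $P$. The symmetric difference of $P$ and $Q$ consists of alternating paths and cycles, in which such vertices can only be endpoints of paths.

No path joins a late position to an extra agent. Its endpoints would be on opposite sides, so it would have an odd number of edges, and its first and last edges would belong to the same matching.

Exchange the edges of $P$ and $Q$ along all paths that contain a late position. The new $P$ touches no late position and no extra agent, so its reduced weight is at most $F(r,K)$. The reduced weight of the new $Q$ is at most $F(t,K')$. The sum of the two weights has not changed, which proves the claim.
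\end{proof}

The next two claims bound $F(m+1,N)$ from both sides.

\begin{claim}\label{cl:primal}
For every $t$ and $K$ there is a schedule $S$, whose links lie in $[1,t]$ and have owners in $K$, such that $w(S)\ge F(t,K)$.
\end{claim}

\begin{proof}
We use induction on $t$. For $t=0$ take the empty schedule. If $F(t,K)=F(t-1,K)$, use the schedule for $(t-1,K)$. Otherwise an optimal matching contains a link $J=[p,t]$ of some agent $i\in K$, and
\[
F(t,K)=w'_J+F(t-1,K-i).
\]
By Claim~\ref{cl:shapley} and~\eqref{eq:reduced},
\[
F(t-1,K-i)-F(p-1,K-i)\ \le\ F(t-1,N-i)-F(p-1,N-i)\ =\ w_J-w'_J .
\]
Therefore $F(t,K)\le w_J+F(p-1,K-i)$. The schedule for $(p-1,K-i)$ is disjoint from $J$ and has no link of $i$. Adding $J$ to it gives the required schedule.
\end{proof}

\begin{claim}\label{cl:dual}
$\sum_Jx_{o(J)}w_J\le\tau\cdot F(m+1,N)$.
\end{claim}

\begin{proof}
Let $1=d_0<\cdots<d_{\ell_i}$ be the chain of agent $i$. Each link starts where the previous one ends, so the terms subtracted in~\eqref{eq:reduced} telescope:
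\[
\sum_{J:\,o(J)=i}(w_J-w'_J)=F(d_{\ell_i}-1,N-i)=w'(P_i),
\]
where $P_i$ is a matching that does not touch $i$. Multiplying by $x_i$ and summing over $i$ gives
\[
\sum_Jx_{o(J)}w_J=\sum_Jy_Jw'_J,\qquad\text{where}\quad y_J=x_{o(J)}+\sum_{h:\,J\in P_h}x_h .
\]
Consider the sum of $y_J$ over the edges at a vertex. At a position, each agent has at most one link, and each matching $P_h$ has at most one edge, so the sum is at most $2X$. At agent $i$, the sum is at most $\ell_ix_i+(X-x_i)$, because $P_i$ does not touch $i$. Both bounds are at most $\tau$.

Thus $y/\tau$ is a fractional matching in a bipartite graph, and hence a convex combination of matchings. Each of them has reduced weight at most $F(m+1,N)$.
\end{proof}

Claims~\ref{cl:primal} and~\ref{cl:dual} give~\eqref{eq:goal}, and so the weights exist.

It remains to compute them. The schedule in~\eqref{eq:goal} is found by $O(nm)$ computations of maximum weight matchings. The numbers involved have polynomial length: all values of $F$ are integer combinations of the $w_J$, and by Claim~\ref{cl:primal} they lie between $0$ and $\sum_Jw_J$. We now use the decomposition theorem of Carr and Vempala~\cite{CV02}, in its packing form~\cite{LS11}:

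\begin{quote}
Let $\mathcal S$ be a downward closed family of subsets of a finite set $E$, and let $q\in\mathbb Q_{\ge0}^E$. Suppose that a polynomial time algorithm finds, for every $w\in\mathbb Q_{\ge0}^E$, a set $S\in\mathcal S$ with $w(S)\ge\sum_eq_ew_e$. Then one can compute in polynomial time a distribution over $\mathcal S$ with $\Pr[e\in S]\ge q_e$ for all $e\in E$.
\end{quote}

Apply it to the family of schedules with $q_J=x_{o(J)}/\tau$, and multiply the probabilities by $\tau$. This completes the proof of Theorem~\ref{thm:round}.

\section{Positive Results for ex-ante Domination}\label{sec:positive}

\subsection{Instances with a Majority Agent}

\begin{proposition}\label{prop:majority}
Suppose that $b_1>\frac12$ and that all agents have chain lists. Then they can be covered at rates $\hat b_i$ with cost at most $1+\beta-\mu$, which is at most $1+\gamma_{n-1}$.
\end{proposition}

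\begin{proof}
Here $\hat b_1=1$. Give $\items$ to agent~1 with weight~1. The rates of the other agents have sum $X=\beta-1$ and minimum $\mu$.

We claim that $X\le1-\mu$. If $n=2$, then $X=\mu\le\frac12$. If $n\ge3$, some entitlement is below $\frac14$, so $\mu\le\frac14$, while $X<\gamma-1<\frac34$ by Corollary~\ref{cor:sums}.

Hence Corollary~\ref{cor:round} covers the other agents with cost at most $X+1-\mu=\beta-\mu$. By Corollary~\ref{cor:sums}, this is at most $\gamma_{n-1}$.
\end{proof}

\subsection{Instances without a Majority Agent}

Without a majority agent, the bound $2\beta$ of Corollary~\ref{cor:round} can be close to $2\lambda\simeq2.846$, whereas we aim for less than $1+\gamma\simeq2.691$. Cut and choose closes the gap.

\begin{lemma}\label{lem:pair}
Two agents $i$ and $h$ with partition lists can be covered at rates $x_i$ and $x_h$ with cost
\[
x_i+x_h+\max\{(k_i-1)x_i,\ (k_h-1)x_h\}.
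\]
\end{lemma}

\begin{proof}
Treat missing entries of a list as zeros. Agent $i$ cuts $\items$ into the best bundle of her partition and its complement, and $h$ chooses one of the two. Both parts are worth at least $\theta_{i,2}$ to $i$. Agent $h$ gets at least $\frac12v_h(\items)\ge\theta_{h,2}$. Give this allocation weight $\max\{(k_i-1)x_i,(k_h-1)x_h\}$. It accounts for all entries of each list except the first. For the first entries, give $\items$ to $i$ with weight $x_i$, and to $h$ with weight $x_h$.
\end{proof}

\begin{proposition}\label{prop:nomajority}
Suppose that no entitlement exceeds $\frac12$ and that all agents have partition lists. Then they can be covered at rates $\hat b_i$ with cost at most $\frac32$ if $n=2$, at most $\frac52$ if $n=3$, and at most $\frac83$ for every $n$. In particular, a cost of $1+\gamma_{n-1}$ suffices.
\end{proposition}

\begin{proof}
With $x_i=\hat b_i$ and $x_h=\hat b_h$, the cost in Lemma~\ref{lem:pair} is $1+\max\{\hat b_i,\hat b_h\}\le\frac32$. A third agent can be given $\items$ with weight~1. This handles $n\le3$.

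For general $n$, the lists are chain lists by Lemma~\ref{lem:chain}. Every $k_i$ is at least~2, and at most two of them equal~2. There are four cases, and in each we bound $\beta$ using~\eqref{eq:basic}.
\begin{enumerate}
\item \emph{No $k_i$ equals 2.} Then $\beta<\frac43$, and Corollary~\ref{cor:round} gives cost at most $2\beta<\frac83$.

\item \emph{Exactly one $k_i$ equals 2, and none equals 3.} Then $\beta<\frac12+\frac54\cdot\frac23=\frac43$, and we conclude as in case~1.

\item \emph{Exactly one agent $i$ has $k_i=2$, and some agent $h$ has $k_h=3$.} Then $\beta<\frac12+\frac43\cdot\frac23=\frac{25}{18}$. Use Lemma~\ref{lem:pair} with $x_i=\frac29$ and $x_h=\frac19$, at cost $\frac59$. The rates that remain to be covered sum to $\beta-\frac13<\frac{19}{18}$, so Corollary~\ref{cor:round} covers them with cost at most $\frac{19}9$. The total is at most $\frac83$.

\item \emph{Two agents have $k_i=k_h=2$.} Then $\beta<1+\frac43\cdot\frac13=\frac{13}9$. Use Lemma~\ref{lem:pair} with $x_i=x_h=\frac29$, at cost $\frac23$. The remaining rates sum to less than~1, so Corollary~\ref{cor:round} covers them with cost at most~2. The total is at most $\frac83$.
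\end{enumerate}
Finally, $1+\gamma_1=2$, $1+\gamma_2=\frac52$, and $1+\gamma_{n-1}\ge1+\gamma_3=\frac83$ for $n\ge4$.
\end{proof}

Theorem~\ref{thm:dist} follows from Lemma~\ref{lem:chain}, Propositions~\ref{prop:majority} and~\ref{prop:nomajority}, and Observation~\ref{obs:plan}. Given the partitions, every step takes polynomial time.

Now let each agent name a partition that attains her $\MES$. The second inequality of Observation~\ref{obs:plan}, together with Proposition~\ref{prop:mes}, gives the positive part of Theorem~\ref{thm:main}. In particular, the share $\frac1{1+\gamma}\MES$ is feasible and $\frac1{1+\gamma}$-dominating. In the same way, Corollary~\ref{cor:round} and Proposition~\ref{prop:majority} give the two lower bounds on $\rho(\mathbf b)$ in Theorem~\ref{thm:fixed}.

\section{Tight Impossibility for ex-ante Domination}

For every integer $k\ge1$ we define two shares. Both are zero if $b\le\frac1{k+1}$. If $b>\frac1{k+1}$, they are
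\[
\mathit{All}_k(v,u,b)=\frac{u(v(\items))}k\qquad\text{and}\qquad \mathit{Pick}_k(v,u,b)=u(v^{(k)}),
\]
where $v^{(k)}=0$ for $k>m$. Both shares are feasible, because at most $k$ agents have entitlement above $\frac1{k+1}$. For $\mathit{All}_k$, give each of these agents all the goods with probability $\frac1k$. For $\mathit{Pick}_k$, let each of them pick one item. The two shares are monotone in the valuation and independent of the names of the items, so our impossibility does not depend on artificial shares.

\begin{proposition}\label{prop:negative}
For every vector of $n\ge2$ entitlements there is an instance with identical items, and a choice of one of the above shares for each agent, in which no lottery gives all agents more than a $\frac1{1+\beta-\mu}$ fraction of their chosen shares.
\end{proposition}

\begin{proof}
Name the agents so that $\hat b_n=\mu$. There are $m=k_n$ items, and $v_i(S)=|S|$ for all $i$. Each agent $i<n$ has the convex risk attitude $u_i(z)=\max\{0,z-m+1\}$, and chooses $\mathit{All}_{k_i}$, whose value for her is $\hat b_i$. Agent $n$ has the concave risk attitude $u_n(z)=\min\{z,1\}$, and chooses $\mathit{Pick}_{k_n}$, whose value for her is~1. The chosen shares sum to $1+\beta-\mu$.

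An agent $i<n$ has positive utility only if she gets every item. Hence in every allocation the utilities sum to at most~1, and the same holds for the expected utilities in every lottery.
\end{proof}

By Proposition~\ref{prop:mes}, this proves the upper bound in Theorem~\ref{thm:fixed}.

To complete Theorem~\ref{thm:main}, we use the entitlements from the risk-neutral example of~\cite{BF24}:
\[
b_i=\frac1{a_i+1}+\frac1{n\,a_{n+1}},\qquad i=1,\ldots,n.
\]
The identity $\frac1{a_i+1}=\frac1{a_i}-\frac1{a_{i+1}}$ shows that they sum to~1 and that $k_i=a_i$. Thus $\beta-\mu=\gamma_{n-1}$, and no fraction above $\frac1{1+\gamma_{n-1}}$ is possible. A feasible $\rho$-dominating share would give every agent a $\rho$ fraction of her chosen share, for every $n$. Hence it must have $\rho\le\frac1{1+\gamma}$.

\section{Tight Results for Polynomial Time Algorithms}

We prove the two parts of Theorem~\ref{thm:poly} in turn.

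\subsection{The Algorithm}

For each agent $i$, compute a chain of length at most $k_i$ that maximizes $\sum_ju_i(v_i[d_{j-1},d_j])$. A chain has at most $m$ links, so dynamic programming over the number of links and the last endpoint finds it in polynomial time. Take the values of its links as her list. By Lemma~\ref{lem:chain},
\[
\frac1{k_i}\sum_ju_i(\theta_{i,j})\ \ge\ \MES(v_i,u_i,b_i).
\]
If some entitlement exceeds $\frac12$, use the plan of Proposition~\ref{prop:majority}. Its cost is at most $1+\beta-\mu=1/\rho(\mathbf b)$, which is at most $2\beta$, and also at most $1+\gamma<2\lambda$. Otherwise use the plan of Corollary~\ref{cor:round}, whose cost is at most $2\beta\le2\lambda$ by Corollary~\ref{cor:sums}. Observation~\ref{obs:plan} gives the stated fractions.

\subsection{Hardness of Any Larger Fraction}

Fix $\rho>\frac1{2\lambda}$. Let $k_1,\ldots,k_n$, with $n\ge3$, be a prefix of the sequence $2,2,3,12,156,\ldots$ that is long enough to satisfy $2\rho\sum_i\frac1{k_i}>1$. The terms $\frac1{k_i+1}$ with $i\ge3$ telescope to less than $\frac13$, so
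\[
\sum_i\frac1{k_i+1}<1<\sum_i\frac1{k_i}.
\]
Hence there are rational entitlements $b_i\in(\frac1{k_i+1},\frac1{k_i})$ that sum to~1. They depend only on $\rho$.

An instance of PARTITION consists of positive integers with sum $2H$, and asks whether some of them sum to $H$. Let these integers be the item values of every agent. Let every agent have the risk attitude $u(z)=1$ for $z\ge H$, and $u(z)=0$ otherwise.

If the answer is positive, then the $\MES$ of agent $i$ is $2/k_i$. In a lottery that gives every agent a $\rho$ fraction of this, the expected number of agents with value at least $H$ is at least $2\rho\sum_i\frac1{k_i}>1$. So some allocation in its support gives value at least $H$ to two agents. If the answer is negative, no such allocation exists. Thus inspecting the output of an algorithm with guarantee $\rho$ decides PARTITION. This completes the proof of Theorem~\ref{thm:poly}.

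\section{Additional Results and Limitations}

\subsection{Shares that Specify a Distribution}

Theorem~\ref{thm:dist} is meaningful also for agents who do not maximize expected utility. A \emph{distributional share} $D$ specifies, for every valuation $v$, entitlement $b$ and value $z>0$, a probability $D(v,b,z)$ with which the agent is owed value at least $z$. It is feasible if every additive instance has a lottery that meets all these requirements.

\begin{corollary}
Suppose that each of $n\ge2$ agents with additive valuations over goods chooses a feasible distributional share $D_i$. Then there is a lottery in which $\Pr[v_i(A_i)\ge z]\ge D_i(v_i,b_i,z)/(1+\gamma_{n-1})$ for all $i$ and all $z>0$.
\end{corollary}

\begin{proof}
Apply the feasibility of $D_i$ to $k_i$ copies of agent $i$, with one more agent if $k_ib_i<1$. Pass the items of that additional agent to the first copy. We obtain a random $k_i$-partition in which each bundle has value at least $z$ with probability at least $D_i(v_i,b_i,z)$. Sample such a partition for every agent, apply Theorem~\ref{thm:dist}, and take expectations.
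\end{proof}

\subsection{Limits of the Model}

\paragraph{The loss cannot be moved from probabilities to values.}
Take $n$ agents with equal entitlements and $n$ items of value~1. One agent names the partition $(\items,\emptyset,\ldots,\emptyset)$, and the others name the partition into singletons. Suppose that we keep the requested probabilities, and scale the requested values by $\alpha>0$. Then each of the other agents must always get an item. The first agent never gets more than one, so $\alpha\le\frac1n$.

\paragraph{Arbitrary monotone valuations admit no constant fraction.}
This is shown by a standard example. Take equal entitlements and the items $\{1,\ldots,n\}^n$. Agent $i$ has utility~1 if for some $j$ she gets all items whose $i$-th coordinate is $j$, and utility~0 otherwise. The $\MES$ of every agent is~1, but at most one agent can have positive utility.

\paragraph{Chores admit no finite ratio.}
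Take an additive chores instance with equal responsibilities and no maximin share allocation~\cite{FST21}. Let an agent have disutility~1 if her cost exceeds her maximin share, and~0 otherwise. A random bundle of her best partition has disutility~0, whereas every lottery gives some agent positive expected disutility.

\paragraph{An open question.}
For a fixed vector $\mathbf b$ with $n\ge3$ and no majority agent, we have not determined $\rho(\mathbf b)$. Is it always $\frac1{1+\beta-\mu}$? For equal entitlements, this would replace our $\frac12$ by the fraction $\frac n{2n-1}$ of~\cite{FT14}. For $n=2$ the answer is positive, by Propositions~\ref{prop:majority} and~\ref{prop:nomajority}.

\end{document}
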